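# PPI++ Without Chaining: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Angelopoulos, Duchi, and Zrnic, the asymptotic normality of the PPI++ estimator, under its original hypotheses. The original proof imports two results from empirical process theory, which rest on bracketing, chaining, and peeling. We replace both with one estimate of the loss's first-order remainder. The estimate follows by dominated convergence from two classical inequalities, each proved here in a few lines from Hölder's inequality.

## 1 Introduction

Machine-learning predictions can sharpen statistical inference when labels are scarce, provided that the error bars account for the predictions' mistakes. PPI++ [2], a refinement of prediction-powered inference [1], obtains such error bars from one central limit theorem [2, Theorem 1]. That theorem allows losses with kinks and asks for only two moments of their Lipschitz constants. At this generality, a proof faces two difficulties:

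- **(D1)** the estimator is only assumed consistent, so its $n^{-1/2}$ rate must be established;
- **(D2)** the objective must be expanded at a data-dependent point, although the losses need not have second derivatives.

The proof in [2] cites Corollary 5.53 of van der Vaart [11] for (D1) and Lemma 19.31 of the same book for (D2). The first is proved by peeling the parameter space into dyadic shells, and the second by a Donsker theorem for function classes that change with $n$. Both depend on a bracketing maximal inequality, whose proof combines Bernstein's inequality, chaining, and truncation.

We remove all of these steps by combining two devices.

**Weighting.** To address (D1), we divide the remainder by a quadratic weight and bound it on a whole fixed neighborhood of the target. A single comparison of two objective values then gives the rate and the limit law together.

**Interpolation.** To address (D2), we bound the supremum of the weighted remainder by its $L^{2d}$ norm and those of its partial derivatives, where $d$ is the dimension of the parameter. In this norm, independent sums can be handled like variances.

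Beyond basic integration theory, the central limit theorem, and Slutsky's lemma, the only result we quote is Rademacher's theorem: a Lipschitz function on $\mathbb R^d$ is differentiable almost everywhere [6, §5.8].

## 2 Preliminaries

The setting is that of [2]. We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$ and, independently, $N$ i.i.d. copies $\widetilde X_i$ of $X$. A fixed function $f$ predicts $Y$ from $X$. For a function $\psi(x,y)$, write $\psi^f(x)=\psi(x,f(x))$. Let $\mathbb E_n$ and $\widetilde{\mathbb E}_N$ denote averages over the two samples.

Given measurable losses $\ell_\theta(x,y)$ indexed by $\theta\in\mathbb R^d$, set $L(\theta)=\mathbb E\ell_\theta$ and $L^f(\theta)=\mathbb E\ell^f_\theta$. The target $\theta^\star$ minimizes $L$. For $\lambda\in\mathbb R$, the PPI++ estimator $\hat\theta^{\rm PP}_\lambda$ minimizes

$$
L^{\rm PP}_\lambda(\theta)=\mathbb E_n\ell_\theta+\lambda\big(\widetilde{\mathbb E}_N\ell^f_\theta-\mathbb E_n\ell^f_\theta\big).
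$$

Throughout, $|\cdot|$ is the Euclidean norm, $p=2d$, and $\|\cdot\|$ is the norm of $L^p(\mathbb R^d)$ for Lebesgue measure.

### 2.1 Weighting: overview

In the local coordinate $h=\sqrt n(\theta-\theta^\star)$, the excess risk $n(L(\theta)-L(\theta^\star))$ grows like $|h|^2$. An error of size $o_P(1)(1+|h|^2)$ is therefore harmless, whether or not $h$ is bounded. The remainder of a Lipschitz loss grows at most linearly in $h$. After division by $1+|h|^2$ it decays like $1/|h|$, and so has a finite $L^p$ norm because $p>d$.

### 2.2 Interpolation: overview

The same condition $p>d$ makes a function uniformly small once it is small in $L^p$ and its derivatives are bounded in $L^p$. Differentiability of the loss at $\theta^\star$ gives the first property, and the Lipschitz condition gives the second. We take $p$th powers only when integrating over the parameter, so two moments of the data suffice in every dimension.

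### 2.3 Related work

The proof in [2] adapts that of [11, Theorem 5.23]. Deducing normality from a weighted remainder bound by completing the square is due to Pollard [10]. The form of remainder we use appears as a hypothesis in van der Vaart and Wellner [12, Theorem 3.2.16]. These works verify such bounds by entropy methods.

Our two lemmas and their proofs are classical. Lemma 1 is a form of Morrey's inequality [6, §5.6]. Lemma 2 is the type 2 inequality for $L^p$, known in statistics as Nemirovski's inequality [5].

Both kinds of inequality have been applied to random functions before. Bednorz [3] applies Sobolev inequalities to stochastic processes. Yoshida [13] and Masuda [9, Section 4] use them to bound suprema of smooth quasi-likelihood fields, with moments of order greater than $d$. Zinn [14] derives the Jain–Marcus central limit theorem for Lipschitz processes from type 2 mappings. Our contribution is to apply the two inequalities to the weighted remainder on all of $\mathbb R^d$, which settles (D1) and (D2) at once under a second-moment condition.

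Other arguments avoid empirical processes by assuming more. Lee and Kim [8] treat $\lambda=1$ by differentiating an estimating equation. Hjort and Pollard [7] and Brunel [4] treat minimizers of convex objectives. Neither route covers Theorem 1, even for convex losses (Example 1). We know of no earlier proof under the full hypotheses that avoids chaining.

## 3 The remainder bound for a single sample

The whole difficulty is already present for one sample without predictions, so we begin there. The proof is in Appendix A.1.

**Proposition 1.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d., and let $B\subset\mathbb R^d$ be a closed ball of positive radius centered at $0$. Let $m_\theta(z)$ be measurable in $z$. Suppose that, for almost every $z$, the map $\theta\mapsto m_\theta(z)$ is differentiable at $0$ and $M(z)$-Lipschitz on $B$, where $\mathbb EM(Z)^2<\infty$. Then the remainder $R_\theta=m_\theta-m_0-\theta^\top\nabla m_0$ satisfies*

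$$
\mathbb E\,\sup_{\theta\in B}\frac{\big|\frac1n\sum_{i=1}^nR_\theta(Z_i)-\mathbb ER_\theta(Z)\big|}{|\theta|^2+1/n}\longrightarrow0 .
$$

## 4 Asymptotic normality for general M-estimators

The PPI++ objective consists of three sample averages, and applying Proposition 1 to each gives the theorem of [2]. Its hypothesis is that the losses are *smooth enough*: almost surely differentiable at $\theta^\star$, locally Lipschitz with square-integrable constants, and with a nondegenerate population Hessian. Appendix A.2 contains the formal definition and the proof.

**Theorem 1** ([2, Theorem 1]). *Let the losses be smooth enough (Definition 1), and put $H=\nabla^2L(\theta^\star)$. Suppose that, as $n\to\infty$, we have $n/N\to r\in[0,\infty)$, $\hat\lambda\xrightarrow{P}\lambda\in\mathbb R$, and $\hat\theta^{\rm PP}_{\hat\lambda}\xrightarrow{P}\theta^\star$. Then*

$$
\sqrt n\,\big(\hat\theta^{\rm PP}_{\hat\lambda}-\theta^\star\big)\xrightarrow{d}\mathcal N\big(0,H^{-1}VH^{-1}\big),
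$$

*where*

$$
V=r\lambda^2\operatorname{Cov}\big(\nabla\ell^f_{\theta^\star}\big)+\operatorname{Cov}\big(\nabla\ell_{\theta^\star}-\lambda\nabla\ell^f_{\theta^\star}\big).
$$

The weight $\hat\lambda$ may depend on both samples in any way. The proof uses neither convexity of the losses nor the Hessian of $L^f$. With $\hat\lambda=0$, it also proves the classical normality theorem for M-estimators with Lipschitz losses [11, Theorem 5.23].

**Example 1** (Median). Let $\ell_\theta(x,y)=|y-\theta|$, with $Y$ and $f(X)$ integrable. The losses are smooth enough if both variables have continuous densities and that of $Y$ is positive at its median. For $\lambda>0$, however, $L^{\rm PP}_\lambda$ almost surely has a concave kink at every $f(X_i)$. Thus the objective is neither differentiable nor convex, although each loss is convex.

## A Proofs

### A.1 Proof of Proposition 1

We first prove the two inequalities. Recall that $p=2d$.

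**Lemma 1** (Morrey). *For every Lipschitz $F:\mathbb R^d\to\mathbb R$ and every $\epsilon>0$,*

$$
\sup_h|F(h)|\le\epsilon^{-1/2}\|F\|+2\epsilon^{1/2}\sum_{j=1}^d\|\partial_jF\|.
$$

*Proof.* Fix $h$. By the theorems of Rademacher and Fubini, for almost every $u\in[0,1]^d$ the function $F$ is differentiable at $h+tu$ for almost every $t>0$. For such $u$,

$$
|F(h)|\le|F(h+\epsilon u)|+\sum_{j=1}^d\int_0^\epsilon|\partial_jF(h+tu)|\,dt .
$$

Now integrate over $u$. For any measurable $G$, Hölder's inequality and a change of variables give

$$
\int_{[0,1]^d}|G(h+tu)|\,du\le t^{-d/p}\|G\|=t^{-1/2}\|G\|.
$$

The claim follows since $\int_0^\epsilon t^{-1/2}dt=2\epsilon^{1/2}$. ∎

**Lemma 2** (Nemirovski). *Let $\xi_1,\dots,\xi_n$ be i.i.d. jointly measurable random functions on $\mathbb R^d$, with $\mathbb E\|\xi_1\|^2<\infty$ and $\mathbb E\xi_1(h)=0$ for almost every $h$. Then*

$$
\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big\|^2\le(p-1)\,\mathbb E\|\xi_1\|^2 .
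$$

*Proof.* For $a,b\in L^p$, write $\phi(t)=\|a+tb\|^2=Q(t)^{2/p}$, where $Q(t)=\int(a+tb)^p$ is a polynomial in $t$. If $Q$ has no real zero, then $2/p\le1$ and Hölder's inequality give

$$
\phi''\le\tfrac2p\,Q^{2/p-1}Q''=2(p-1)\,Q^{2/p-1}\int(a+tb)^{p-2}b^2\le2(p-1)\|b\|^2 .
$$

If $Q(t_0)=0$, then $\phi(t)=(t-t_0)^2\|b\|^2$, and the final bound on $\phi''$ still holds. By Taylor's theorem,

$$
\|a+b\|^2\le\|a\|^2+2\|a\|^{2-p}\int a^{p-1}b+(p-1)\|b\|^2,
$$

where the middle term is read as $0$ if $a=0$.

Take $a=\xi_1+\dots+\xi_{k-1}$ and $b=\xi_k$. The middle term has mean zero by independence and Fubini's theorem, which applies because $\|a\|^{2-p}\int|a^{p-1}b|\le\|a\|\|b\|$. Take expectations and sum over $k$. ∎

We now prove the proposition, after discarding the null set of $z$ on which its hypotheses fail.

**The weighted remainder.** Let $\pi$ be the nearest-point projection onto $B$, and define

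$$
\rho(\theta,z)=R_{\pi(\theta)}(z)-\mathbb ER_{\pi(\theta)}(Z),\qquad\theta\in\mathbb R^d .
$$

Since $|\nabla m_0|\le M$ and $\pi$ is $1$-Lipschitz, $\rho(\cdot,z)$ is Lipschitz with the square-integrable constant $K(z)=2M(z)+2\mathbb EM(Z)$. It vanishes at $0$. It is also $o(|\theta|)$ as $\theta\to0$, by differentiability for the first term and dominated convergence for the second. Put

$$
g_n(h,z)=\frac{\sqrt n\,\rho(h/\sqrt n,z)}{1+|h|^2},
\qquad
F_n(h)=\frac1{\sqrt n}\sum_{i=1}^ng_n(h,Z_i).
$$

The ratio in the proposition equals $|F_n(\sqrt n\,\theta)|$, so it suffices to show that $\mathbb E\sup_h|F_n(h)|\to0$.

**Bounds on one summand.** Let $w(h)=(1+|h|^2)^{-1/2}$, and note that $\|w\|^p=\int(1+|h|^2)^{-d}dh<\infty$. The Lipschitz bound and the product rule give, wherever the derivative exists,

$$
|g_n|\le K|h|w^2\le Kw,
\qquad
|\partial_jg_n|\le Kw^2+2K|h|^2w^4\le3Kw. \tag{1}
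$$

Since $\rho(\theta,z)=o(|\theta|)$, we have $g_n\to0$ pointwise. Dominated convergence, first in $h$ and then in $z$, yields

$$
\mathbb E\|g_n(\cdot,Z)\|^2\to0. \tag{2}
$$

**Bounds on the sum.** The function $g_n$ is continuous in $h$ and measurable in $z$, hence jointly measurable, and $\mathbb Eg_n(h,Z)=0$. Its difference quotients in the $j$th coordinate are therefore jointly measurable and centered. They are bounded by $3K$, and they converge to $\partial_jg_n$ for almost every $(h,z)$. Hence $\mathbb E\,\partial_jg_n(h,Z)=0$ for almost every $h$.

Apply Lemma 1 to $F_n$, and then Lemma 2 to $F_n$ and to each $\partial_jF_n$. With (1), this gives

$$
\mathbb E\sup_h|F_n(h)|\le\sqrt{p-1}\,\Big[\epsilon^{-1/2}\big(\mathbb E\|g_n(\cdot,Z)\|^2\big)^{1/2}+6d\,\epsilon^{1/2}\|w\|\big(\mathbb EK^2\big)^{1/2}\Big].
$$

Let $n\to\infty$, using (2), and then let $\epsilon\to0$. ∎

### A.2 Proof of Theorem 1

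The hypothesis of [2] is the following.

**Definition 1** (Smooth enough losses). The losses are *smooth enough* if:

1. for almost every $(x,y)$, the maps $\theta\mapsto\ell_\theta(x,y)$ and $\theta\mapsto\ell^f_\theta(x)$ are differentiable at $\theta^\star$;
2. on a fixed neighborhood of $\theta^\star$, these maps are Lipschitz with square-integrable constants $M(x,y)$ and $M(x)$;
3. $L$ and $L^f$ are twice differentiable at $\theta^\star$, and $H=\nabla^2L(\theta^\star)\succ0$.

Translate so that $\theta^\star=0$, and write $\hat\theta=\hat\theta^{\rm PP}_{\hat\lambda}$. Define the linear operator

$$
\mathbb D\psi=(\mathbb E_n-\mathbb E)\psi+\hat\lambda\big[(\widetilde{\mathbb E}_N-\mathbb E)\psi^f-(\mathbb E_n-\mathbb E)\psi^f\big],
$$

so that $L^{\rm PP}_{\hat\lambda}(\theta)=L(\theta)+\mathbb D\ell_\theta$ near $0$.

**The linear term.** Let $S_n=\mathbb D\nabla\ell_0$. The gradients are square-integrable and the two samples are independent. The central limit theorem and Slutsky's lemma therefore give

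$$
\sqrt nS_n=\sqrt n(\mathbb E_n-\mathbb E)\big(\nabla\ell_0-\lambda\nabla\ell^f_0\big)+\lambda\sqrt{\tfrac nN}\,\sqrt N(\widetilde{\mathbb E}_N-\mathbb E)\nabla\ell^f_0+o_P(1)\xrightarrow{d}\mathcal N(0,V). \tag{3}
$$

**The expansion.** Let $R_\theta=\ell_\theta-\ell_0-\theta^\top\nabla\ell_0$, and apply Proposition 1 to each of the three averages in $\mathbb DR_\theta$. Since $\hat\lambda=O_P(1)$ and $1/N=O(1/n)$, we obtain

$$
|\mathbb DR_\theta|\le o_P(1)\big(|\theta|^2+1/n\big)
$$

uniformly on a fixed ball around $0$. Because $0$ minimizes $L$, we also have $L(\theta)-L(0)=\frac12\theta^\top H\theta+o(|\theta|^2)$. Hence, for every random sequence $\theta_n\xrightarrow{P}0$,

$$
L^{\rm PP}_{\hat\lambda}(\theta_n)-L^{\rm PP}_{\hat\lambda}(0)=\tfrac12\theta_n^\top H\theta_n+\theta_n^\top S_n+o_P(1)\big(|\theta_n|^2+1/n\big). \tag{4}
$$

**The comparison.** The quadratic in (4) is minimized at $\bar\theta=-H^{-1}S_n$, which is $O_P(n^{-1/2})$ by (3). Put $\delta=\hat\theta-\bar\theta$. Apply (4) at $\hat\theta$ and at $\bar\theta$, subtract, and use $|\hat\theta|^2\le2|\delta|^2+O_P(1/n)$:

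$$
0\ge L^{\rm PP}_{\hat\lambda}(\hat\theta)-L^{\rm PP}_{\hat\lambda}(\bar\theta)=\tfrac12\delta^\top H\delta+o_P(1)\big(|\delta|^2+1/n\big).
$$

If $\mu>0$ is the smallest eigenvalue of $H$, it follows that $(\mu/2-o_P(1))\,n|\delta|^2\le o_P(1)$. Thus $\sqrt n\,\delta\xrightarrow{P}0$, and (3) gives

$$
\sqrt n\,\hat\theta=-H^{-1}\sqrt nS_n+o_P(1)\xrightarrow{d}\mathcal N\big(0,H^{-1}VH^{-1}\big).\qquad∎
$$
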